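# How often must a crowd err? Error tails and mistake bounds in an endogenous opinion dynamics model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the endogenous DeGroot model of Eger (2013), agents discuss one topic after another and add $\delta$ to their trust in whoever was close to truth. Eger states that a crowd which adjusts trust only after *collective mistakes* eventually stops making them, provided that $\delta$ is large. We determine how far this can be taken for a fixed crowd of infallible experts and at least two non-experts with i.i.d. errors. If the errors are bounded, every $\delta>0$ suffices. If they are unbounded, no $\delta$ does, unless the crowd has a lucky start. Barring such a start, we find the growth rate of the number of mistakes in $K$ topics for three classes of error laws. Gaussian errors cause $\Theta(\log\log K)$ mistakes. Exponential errors cause $(\log K)^{c+o(1)}$ mistakes, where the explicit exponent vanishes exactly when $\delta$ is *small*. Power-law errors cause $K^{c+o(1)}$ mistakes, again with an explicit exponent. They cause mistakes on a positive fraction of all topics whenever $\delta$ is below a threshold that grows exponentially with the number of non-experts.

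## 1 Introduction

Galton (1907) [9] advised against averaging the estimates of a crowd, because an average gives "cranks" a voting power in proportion to their crankiness. A group that meets repeatedly seems to have a remedy. Once the truth is known, its members can see who was right and listen to those people next time. We ask how well this remedy works.

Eger (2013) [7] provides a model in which the question can be posed. Agents reach their beliefs on each topic by repeated averaging, as in DeGroot (1974) [6]. Truth is then revealed, and every agent adds $\delta$ to her weight for those who were within a tolerance $\eta$ of it. Most results of [7] on biased agents are negative. The main exception concerns a crowd that leaves its network alone when it was right, and that contains some *experts*, who are always close to truth. Proposition 6.6 of [7] states that, for large $\delta$, such a crowd is almost surely wise on all but finitely many topics.

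We study the number $M_K$ of mistakes that this crowd makes in the first $K$ topics. Let there be $\ell\ge1$ experts, whose errors stay a fixed margin inside the tolerance. Let there also be $m\ge 2$ *non-experts* with i.i.d. errors, each within the tolerance with probability $p\in(0,1)$. Put

$$
R=1+\delta\ell,\qquad \kappa=\frac{(m-1)\log\frac1{1-p}}{\log R}. \tag{1.1}
$$

With probability $(1-p)^m/(1-p^m)$, the first adjustment rewards only experts, and the crowd never errs again. Outside this lucky start, the following rates hold almost surely as $K\to\infty$.

| Non-experts' errors | Number of mistakes $M_K$ |
|---|---|
| bounded | $O(1)$ |
| Gaussian, any mean and variance | $\dfrac{\log\log K}{2\log R}+O(1)$ |
| exponential with rate $\lambda$ | $(\log K)^{\kappa_e+o(1)}$, where $\kappa_e=\dfrac{\lambda\eta}{\log R}\Bigl(1-\dfrac1{\delta(\ell+1)}\Bigr)^+$ |
| Weibull with shape $\theta<1$ | $(\log K)^{\kappa/\theta+o(1)}$ |
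| lognormal with log-variance $\sigma^2$ | $\exp\bigl((\kappa\sigma+o(1))\sqrt{2\log K}\bigr)$ |
| power law with tail index $\alpha$ | $K^{\min(1,\kappa/\alpha)+o(1)}$, and $\Theta(K)$ if $\kappa>\alpha$ |

Our main findings are as follows.

- **Eventual wisdom requires bounded errors.** With bounded errors, the mistakes stop for every $\delta$. With unbounded errors, they stop only after a lucky start (Theorem 5.1). Proposition 6.6 of [7] therefore needs a boundedness assumption.
- **Heavy tails impose a lower bound with a sharp exponent.** For subexponential errors that satisfy a mild decay condition, one formula gives $\log M_K$ asymptotically (Theorem 6.1). For power laws, mistakes have positive frequency if $\delta<\delta_c$ and vanishing frequency if $\delta>\delta_c$, where $\delta_c=((1-p)^{-(m-1)/\alpha}-1)/\ell$. The lower bound extends to all mistake-driven rules that withdraw trust at a bounded rate and restore it to agents who were right (Corollary 6.2).
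- **Under light tails, every increment works.** The leading term of $M_K$ does not depend on the number of non-experts. For Gaussian errors it does not depend on their bias either (Theorem 7.1).
- **A larger increment can be worse.** For exponential errors, $\kappa_e=0$ if and only if $\delta\le 1/(\ell+1)$ (Theorem 8.1).

The reason for these differences is that the crowd evaluates its members only on topics where it fails. When the non-experts have little weight, a failure requires their weighted error to be very large. Under light tails, this happens because *all* of them are far off at once, so that all of them lose trust. Under heavy tails, it happens because *one* of them is far off. The others perform as usual, and those who happen to be right regain their influence.

Section 2 discusses related work. Sections 3 and 4 give the model and notation. Section 5 proves general lower and upper bounds, which Sections 6, 7 and 8 apply to heavy, light and exponential tails. Section 9 concludes. Three lemmas on weighted sums are proved in the appendix.

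## 2 Related Work

Golub and Jackson (2010) [10] show that a large crowd of unbiased DeGroot learners is wise exactly when no agent retains non-vanishing influence. Bullo, Fagnani, and Franci (2020) [5] treat finitely many rounds of discussion. Tian, Wang, and Bullo (2022) [20] ask when social influence improves on the simple average, and Tian, Sheng, Fontan, Wang, and Johansson (2026) [19] optimize the susceptibilities of biased agents. These works concern the accuracy of a given or designed network. The closest predecessor of our work is Eger (2013) [7], to whom the model and the idea of adjusting only after mistakes are due. We know of no earlier rates for the number of mistakes in this model.

Almaatouq et al. (2020) [1] find experimentally that networks which adapt to feedback improve collective accuracy. Almaatouq, Rahimian, Burton, and Alhajri (2022) [2] show that the tail of individual estimates decides whether a fixed centralized network beats the simple average. They also find that most of the tasks they reanalyze fit a lognormal law better than a normal one. Several questions in the experiment of [7] point the same way. In our setting, the tail determines how the network itself evolves.

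Counting mistakes is standard in online learning; see Littlestone and Warmuth (1994) [13]. Moulin, Esposito, and van der Hoeven (2025) [14] and Shibukawa and Ito (2026) [17] study prediction with expert advice under heavy-tailed losses, and the latter obtain the minimax regret under a moment bound. Our question is different, since a designer could solve our problem easily. Permanently discarding everyone who was wrong at a mistake leads to at most $m$ mistakes. We measure the cost of a behavioral rule that forgives.

The contrast between one large summand and many is classical; see Foss, Korshunov, and Zachary (2011) [8]. Nair, Wierman, and Zwart (2022) [15] call its two sides the catastrophe and conspiracy principles. Armendáriz and Loulakis (2011) [3] describe the remaining summands given a large sum. Tang and Tsitsiashvili (2003) [18] and Zhang (2014) [21] prove tail asymptotics that are uniform over ranges of weights. Our appendix proves the versions of these principles that we need. The balance between rarely reached states and long holding times is familiar from the trap model of Bouchaud (1992) [4].

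## 3 Model

Agents $[n]=\{1,\dots,n\}$ discuss topics $k=1,2,\dots$ with truths $\mu_k\in\mathbb R$. On topic $k$, beliefs evolve by $\mathbf b^k(t+1)=\mathbf W^{(k)}\mathbf b^k(t)$, where $\mathbf W^{(k)}$ is row-stochastic. Let $\nu_k$ be the number of agents with $|b_i^k(\infty)-\mu_k|<\eta$. Topic $k$ is a *mistake* if $\nu_k<n$, and $M_K$ is the number of mistakes among topics $1,\dots,K$.

The adjustment rule of [7] is

$$
W^{(k+1)}_{ij}\ \propto\ W^{(k)}_{ij}+\delta\,T(\nu_k)\,\mathbf 1\{|b_j^k(\tau)-\mu_k|<\eta\}, \tag{3.1}
$$

with rows normalized to sum to one. Here $\delta>0$, the function $T$ is non-increasing, and $\tau\in\{0,\infty\}$.

We call $b_i^k(0)-\mu_k$ the *error* of agent $i$ on topic $k$. She is *truthful* if its absolute value is less than $\eta$. Unless stated otherwise, we assume the following.

**Assumption 3.1.** $\mathbf W^{(1)}=\mathbf I_n$, $\tau=0$, $T(n)=0$, and $T(\nu)=1$ for $0\le\nu<n$.

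**Assumption 3.2.** The error vectors of different topics are i.i.d. There are $m\ge2$ non-experts, $\mathcal N_2=\{1,\dots,m\}$, and $\ell=n-m\ge1$ experts, $\mathcal N_1=[n]\setminus\mathcal N_2$. The experts' errors have absolute value at most some $\epsilon<\eta$. The non-experts' errors $Z_1,\dots,Z_m$ are independent copies of a random variable $Z$, independent of the experts' errors, and $p=\Pr[|Z|<\eta]\in(0,1)$.

### Discussion

Assumption 3.1 is the parametrization with which [7] illustrates its Proposition 6.6. After a mistake, all truthful agents are rewarded, and otherwise nothing changes. Proposition 5.3 below shows that taking $\tau=\infty$ or $T(n)>0$ cannot help against unbounded errors.

Assumption 3.2 is narrower than the setting of [7] in that the error law does not depend on the topic and $\epsilon=\eta$ is excluded. It is wider in that $Z$ need be neither biased nor of full support.

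## 4 Notation and definitions

We write $c,C$ for positive deterministic constants that may change from line to line. They may depend on the model and on parameters fixed within a proof. For a vector $v\ge0$, let $|v|=\sum_iv_i$. Let $\bar F(t)=\Pr[|Z|>t]$. We call $Z$ *unbounded* if $\bar F(t)>0$ for all $t$.

The network can be described by a single vector.

**Lemma 4.1.** We have $\mathbf W^{(k)}=(1-|v|)\mathbf I_n+\mathbf 1v^\intercal$, where $v$ starts at $0$ and changes only at mistakes. If $H$ is the set of truthful agents at a mistake, then $\mathcal N_1\subseteq H\subsetneq[n]$ and

$$
v\ \longmapsto\ \frac{v+\delta\mathbf 1_H}{1+\delta|H|}. \tag{4.1}
$$

After the first mistake, $1-1/R\le|v|<1$, and all beliefs converge to $\sum_iv_ib^k_i(0)/|v|$.

*Proof.* The form of $\mathbf W^{(k)}$ and (4.1) follow from (3.1) by induction. Each mistake divides $1-|v|$ by $1+\delta|H|\ge R$. For $v\ne0$, the matrix $\mathbf P=\mathbf 1v^\intercal/|v|$ is idempotent, so
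$$(\mathbf W^{(k)})^t=\mathbf P+(1-|v|)^t(\mathbf I_n-\mathbf P)\to\mathbf P.$$
Limiting beliefs are convex combinations of initial beliefs, so no mistake occurs when $H=[n]$. ∎

**Definition 4.1.** A mistake is *clean* if no non-expert is truthful. Otherwise it is a *relapse*. We let $\mathcal E$ be the event that the first mistake is a relapse.

The first mistake is the first topic on which some non-expert is untruthful. Hence
$$\Pr[\mathcal E]=1-\frac{(1-p)^m}{1-p^m},$$
which is positive and tends to one as $m\to\infty$. Outside $\mathcal E$, the vector $v$ is supported on the experts, and there is no second mistake. In the proofs we therefore condition on $\mathcal E$.

**Definition 4.2.** A *state* is a vector obtained from $0$ by one or more updates (4.1) with $\mathcal N_1\subseteq H\subsetneq[n]$, the first of which has $H\neq\mathcal N_1$. Its *distrust* $x(v)\ge1$ and *profile* $a\in[0,1]^m$ are

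$$
x(v)=\frac1{v_1+\dots+v_m},\qquad a_i=\frac{v_i}{\max_{h\le m}v_h}.
$$

We let $q(v)$ be the probability of a mistake in state $v$. If $q(v)>0$, we let $\rho(v)$ be the conditional probability that this mistake is clean.

By (4.1), the two kinds of mistake act as follows.

- A clean mistake multiplies $x$ by $R$ and leaves the profile unchanged.
- A relapse resets $x$ to a value of at most $x_*:=n+1/\delta$.

Let $K_1<K_2<\cdots$ be the mistakes, let $G_j=K_{j+1}-K_j$, and let $\mathcal F_j$ be the history up to and including topic $K_j$. Write $x_j,q_j,\rho_j$ for the values of $x,q,\rho$ after the $j$-th mistake. Given $\mathcal F_j$, the gap $G_j$ is geometric with parameter $q_j$. The errors on topic $K_{j+1}$ have their original law conditioned on a mistake. In particular, the successive states form a Markov chain.

Finally, let $S_a=\sum_{i\le m}a_iZ_i$, and let $\mathcal C$ be the event that $|Z_i|\ge\eta$ for all $i\le m$.

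**Lemma 4.2.** Put $c_0=(\eta-\epsilon)(1-1/R)$ and $c_1=c_0/(2m)$. Let $\rho_0$ be the smallest non-zero number among $\Pr[Z\ge\eta]^m$ and $\Pr[Z\le-\eta]^m$. For every state $v$ with distrust $x$ and profile $a$, the following hold.

(a) $p^{m-1}\bar F(3\eta mx)\le q(v)\le m\bar F(c_1x)$.

(b) If $q(v)>0$, then $\rho(v)$ is a weighted average of numbers $\Pr[\mathcal C\mid S_a\ge t]$ and $\Pr[\mathcal C\mid -S_a\ge t]$ with $t\ge c_0x$.

(c) If $q(v)>0$, then $\rho(v)\ge\rho_0$.

*Proof.* The error of the consensus is $A+uS_a$. Here the experts' contribution $A$ is independent of $Z_1,\dots,Z_m$ and satisfies $|A|\le\epsilon$, and
$$\frac1{mx}\le u=\frac{\max_{i\le m}v_i}{|v|}\le\frac1{(1-1/R)x}.$$
A mistake is the disjoint union of the events

$$
S_a\ge(\eta-A)/u\qquad\text{and}\qquad -S_a\ge(\eta+A)/u. \tag{4.2}
$$

Both thresholds lie in $[c_0x,\,2\eta mx]$. Conditioning on $A$ gives (b).

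A mistake requires $|Z_i|\ge c_0x/m$ for some $i$, which gives the upper bound in (a). Conversely, suppose that a non-expert with $a_i=1$ has $|Z_i|>3\eta mx$ and all others are truthful. Then $|S_a|>2\eta mx$, so a mistake occurs. This gives the lower bound.

For (c), we use Harris' inequality [12]: two increasing events of independent real random variables are positively correlated. Given $A$, the first event in (4.2) is increasing in $Z_1,\dots,Z_m$, and so is $\{\min_iZ_i\ge\eta\}\subseteq\mathcal C$. Conditional on the first event, $\mathcal C$ thus has probability at least $\Pr[Z\ge\eta]^m$. If this number is zero, then all errors are below $\eta$, and the first event has probability zero. The second event is treated symmetrically. ∎

## 5 General error laws

Suppose that mistakes are clean with probability about $R^{-\gamma}$. Then it takes about $x^\gamma$ mistakes to reach distrust $x$, and each visit there buys about $1/\bar F(x)$ topics without a mistake. This suggests comparing $M_K$ with

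$$
\Phi_\gamma(K)=\inf_{x\ge1}\ x^\gamma\bigl(1+K\bar F(x)\bigr),\qquad\gamma>0.
$$

For every $y\ge1$, we have

$$
\min\{y^\gamma,\,K\bar F(y)\}\le\Phi_\gamma(K)\le y^\gamma\bigl(1+K\bar F(y)\bigr). \tag{5.1}
$$

In particular, $\Phi_\gamma(K)\to\infty$ if $Z$ is unbounded. The next two propositions make the comparison precise. In both, all $q_j$ are positive by Lemma 4.2(a), so there are infinitely many mistakes.

**Proposition 5.1 (lower bound).** Let $Z$ be unbounded and $\gamma>0$. Suppose that
$$\limsup_{x(v)\to\infty}\rho(v)<R^{-\gamma},$$
where $v$ ranges over states. Then, almost surely on $\mathcal E$, $M_K\ge c\,\Phi_\gamma(K)$ for all large $K$.

*Proof.* Choose $s\in(1,2]$ and $\vartheta<1$ such that $\rho(v)R^{s\gamma}\le\vartheta$ whenever $x(v)$ is large enough. Put $Y_j=x_j^\gamma$. For $\beta\in\{1,s\}$,

$$
\mathrm E[Y_{j+1}^\beta\mid\mathcal F_j]\le\rho_jR^{\beta\gamma}Y_j^\beta+x_*^{\beta\gamma}\le\vartheta Y_j^\beta+C. \tag{5.2}
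$$

Since $x_1\le x_*$, it follows that $\sup_j\mathrm E[Y_j^s]<\infty$.

Put $\xi_j=q_jG_j$. Given $\mathcal F_j$, this variable has mean $1$ and variance at most $1$. Therefore
$$Y_{j+1}-\mathrm E[Y_{j+1}\mid\mathcal F_j]\qquad\text{and}\qquad(\xi_j-1)Y_j$$
are martingale difference sequences bounded in $L^s$. By the martingale strong law [11, Theorem 2.18], the first $N$ terms of any such sequence sum to $o(N)$ almost surely.

Summing (5.2) with $\beta=1$ now gives $(1-\vartheta)\sum_{j\le N}Y_j\le CN+o(N)$. So almost surely, for all large $N$,

$$
\sum_{j\le N}Y_j\le CN\qquad\text{and}\qquad\sum_{j\le N}\xi_jY_j\le CN. \tag{5.3}
$$

Let $K$ be large, let $N=M_K$, and let $G=\sum_{j\le N}G_j$. Then $G=K_{N+1}-K_1\ge K/2$. By Lemma 4.2(a), with $y=\max(1,3\eta m)\,x_j$,
$$Y_j(1+Kq_j)\ge c\,y^\gamma\bigl(1+K\bar F(y)\bigr)\ge c\,\Phi_\gamma(K)$$
for every $j$. Averaging over $j\le N$ with weights $G_j/G$ gives

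$$
c\,\Phi_\gamma(K)\le\sum_{j\le N}\frac{G_j}{G}\,Y_j+\frac KG\sum_{j\le N}\xi_jY_j\le\sum_{j\le N}Y_j+2\sum_{j\le N}\xi_jY_j .
$$

By (5.3), the right-hand side is at most $CM_K$. ∎

**Proposition 5.2 (upper bound).** Let $Z$ be unbounded and $0<\gamma_0<\gamma$. Suppose that there are an integer $d\ge0$ and a constant $c>0$ with the following property. Starting from any state with $x(v)\le x_*$, and for every $r\ge0$, the subsequent mistakes numbered $d+1,\dots,d+r$ are all clean with probability at least $cR^{-\gamma_0r}$. Then, almost surely on $\mathcal E$, $M_K\le C\,\Phi_\gamma(K)$ for all large $K$.

*Proof.* Fix $r\ge0$. Put $w=2r+d+1$ and $\bar q_r=m\bar F(c_1R^r)>0$. Call a block of indices $\{j,\dots,j+w-1\}$ *long* if it contains an index $i$ with $G_i>1/(2\bar q_r)$.

After the $j$-th mistake, either the next $r$ mistakes are clean, so that $x_{j+r}\ge R^r$, or one of them is a relapse. In the second case, we apply the hypothesis from the first such relapse. Thus, given $\mathcal F_j$, the block contains an index $i$ with $x_i\ge R^r$ with probability at least $cR^{-\gamma_0r}$. At the first such index, $q_i\le\bar q_r$, so $G_i\le1/(2\bar q_r)$ has conditional probability at most $1/2$. The block is therefore long with conditional probability at least $\pi_r=cR^{-\gamma_0r}/2$, and this event belongs to $\mathcal F_{j+w}$.

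Take $\lfloor N/w\rfloor$ consecutive disjoint blocks in $\{1,\dots,N\}$. The number of long ones stochastically dominates a binomial variable with parameters $\lfloor N/w\rfloor$ and $\pi_r$. Let $\gamma_1=(\gamma_0+\gamma)/2$. If $N$ is large and $R^{\gamma r}\le N$, then $w\le N$, and the binomial mean is at least
$$cNR^{-\gamma_1r}\ge cN^{1-\gamma_1/\gamma}.$$
By Chernoff's bound, the probability of falling below half this mean is at most $\exp(-cN^{1-\gamma_1/\gamma})$.

For each $N$, there are $O(\log N)$ relevant values of $r$. By the Borel–Cantelli lemma, there is thus a constant $c_2>0$ such that, almost surely, for all large $N$,

$$
K_{N+1}>c_2\,NR^{-\gamma r}/\bar q_r\qquad\text{whenever }R^{\gamma r}\le N. \tag{5.4}
$$

Given $K$ and $r$, take $N=\lceil R^{\gamma r}(1+K\bar q_r/c_2)\rceil$. As $K\to\infty$, this tends to infinity uniformly in $r$, because every $\bar q_r$ is positive. For large $K$ and all $r$, (5.4) then gives $K_{N+1}>K$, that is, $M_K\le N$.

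Finally, given $x\ge1$, choose the least $r\ge0$ with $c_1R^r\ge x$. Then $R^r\le Cx$ and $\bar q_r\le m\bar F(x)$. Hence $M_K\le Cx^\gamma(1+K\bar F(x))$, and we take the infimum over $x$. ∎

We can now say what holds without any regularity of $Z$.

**Theorem 5.1.** Let $\delta>0$ be arbitrary.

(a) If $Z$ is bounded, there are almost surely only finitely many mistakes.

(b) If $Z$ is unbounded, there are infinitely many mistakes, almost surely on $\mathcal E$.

(c) If $\mathrm E|Z|^\beta<\infty$ for some $\beta>0$, then almost surely
$$\limsup_{K\to\infty}\frac{\log M_K}{\log K}\le\frac{\log(1/\rho_0)}{\beta\log R}.$$

*Proof.* (a) Choose $r$ with $\bar F(c_1R^r)=0$. After $r$ consecutive clean mistakes, $q=0$. By Lemma 4.2(c), from any state there are at most $r$ further mistakes with probability at least $\rho_0^r$. By the Markov property, the total number of mistakes has a geometric tail.

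(b) Every state has $q(v)>0$ by Lemma 4.2(a).

(c) By (a), we may assume that $Z$ is unbounded. By Lemma 4.2(c), Proposition 5.2 applies with $d=0$ and $R^{-\gamma_0}=\rho_0$. Markov's inequality and (5.1) with $y=K^{1/\beta}$ give $\Phi_\gamma(K)\le CK^{\gamma/\beta}$. Let $\gamma\downarrow\gamma_0$. ∎

**Remark 5.1.** Proposition 6.6 of [7] asserts that, for large $\delta$, all limiting beliefs are eventually within $\epsilon\le\eta$ of truth. By (b), this fails with probability at least $\Pr[\mathcal E]$ when $Z$ is unbounded. The proof in [7] makes the non-experts' weights small, which suffices when beliefs are bounded, as they are in the accompanying simulation. Part (c) gives a substitute for unbounded errors. Since $\rho_0$ does not depend on $\delta$, one finite moment and a large $\delta$ imply $M_K=o(K)$.

The other parametrizations of (3.1) never achieve a vanishing frequency of mistakes once a non-expert has been rewarded.

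**Proposition 5.3.** Let $Z$ be unbounded. Change Assumption 3.1 by taking $\tau=\infty$, or $0<T(n)\le1$, or both. Then $\liminf M_K/K>0$ almost surely on the event that some non-expert ever receives a positive increment.

*Proof.* The network still has the form $(1-|v|)\mathbf I_n+\mathbf 1v^\intercal$, and the lower bound in Lemma 4.2(a) still holds.

Let $\tau=\infty$. Once $v\neq0$, agents reach a consensus, so either all or none of them are rewarded. Rewarding all moves $v_1+\dots+v_m$ toward $m/n$. Once this sum is positive, $x$ therefore stays bounded, and $q$ stays bounded away from zero.

Let $\tau=0$ and $T(n)>0$. On every topic, agent $1$ is truthful with probability $p$, and then $x\le n+1/(\delta T(n))$ on the next topic.

In both cases, from some point on, each pair of consecutive topics contains a mistake with conditional probability bounded away from zero. The martingale strong law gives the claim. ∎

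## 6 Heavy tails

Write $\bar F_+(t)=\Pr[Z>t]$. The right tail of $Z$ is *subexponential* if $\bar F_+>0$ everywhere and $\Pr[Z_1^++Z_2^+>t]\sim2\bar F_+(t)$ as $t\to\infty$. We use two standard consequences [8, Chapter 3]:

$$
\Pr[Z_1^++\dots+Z_m^+\ge t]\sim m\bar F_+(t),\qquad \bar F_+(t+y)\sim\bar F_+(t)\ \text{ for fixed }y. \tag{6.1}
$$

**Definition 6.1.** $Z$ has a *heavy right tail* if its right tail is subexponential and $\limsup_{t\to\infty}\bar F_+(\omega t)/\bar F_+(t)<1$ for some $\omega>1$. We call $Z$ *heavy* if it is unbounded and each of $Z$ and $-Z$ either is bounded above or has a heavy right tail.

Pareto, Student and lognormal laws are heavy, as are Weibull laws with shape below one. So are all their translates.

The following lemma says that a large sum disqualifies one non-expert and reveals nothing about the others. It must hold uniformly over all profiles, because the dynamics produce very unequal weights.

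**Lemma 6.1.** If $Z$ has a heavy right tail, then $\Pr[\mathcal C\mid S_a\ge t]\to(1-p)^{m-1}$ as $t\to\infty$, uniformly over $a\in[0,1]^m$ with $\max_ia_i=1$.

The proof is in the appendix.

**Theorem 6.1.** Let $Z$ be heavy, and let $\kappa$ be as in (1.1). For all $0<\gamma<\kappa<\gamma'$, almost surely on $\mathcal E$,
$$c\,\Phi_\gamma(K)\le M_K\le C\,\Phi_{\gamma'}(K)\quad\text{for all large }K.$$
Consequently, $M_K=\Phi_\kappa(K)^{1+o(1)}$ almost surely on $\mathcal E$.

*Proof.* Apply Lemma 6.1 to whichever of $Z$ and $-Z$ are unbounded above. A bounded side contributes nothing to (4.2) when $x$ is large. By Lemma 4.2(b),
$$\rho(v)\to(1-p)^{m-1}=R^{-\kappa}\quad\text{as }x(v)\to\infty.$$
Proposition 5.1 gives the lower bound.

Fix $\gamma_0\in(\kappa,\gamma')$. After $i$ consecutive clean mistakes, $x\ge R^i$. Along a run of clean mistakes, therefore, all but a bounded number of the conditional probabilities are at least $R^{-\gamma_0}$. The others are at least $\rho_0$. Proposition 5.2 with $d=0$ gives the upper bound.

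Since $1+K\bar F(x)\ge1$, we have $\Phi_\gamma\ge\Phi_\kappa^{\gamma/\kappa}$ and $\Phi_{\gamma'}\le\Phi_\kappa^{\gamma'/\kappa}$. The last claim follows by letting $\gamma$ and $\gamma'$ tend to $\kappa$. ∎

**Corollary 6.1.** Let $Z$ be heavy. Almost surely on $\mathcal E$, the following hold.

(a) If $\bar F(t)=t^{-\alpha+o(1)}$ with $\alpha>0$, then $M_K=K^{\min(1,\kappa/\alpha)+o(1)}$. Moreover, with
$$\delta_c=\frac{(1-p)^{-(m-1)/\alpha}-1}{\ell},$$
we have $\liminf M_K/K>0$ if $\delta<\delta_c$, and $M_K/K\to0$ if $\delta>\delta_c$.

(b) If $-\log\bar F(t)\sim(\log t)^2/(2\sigma^2)$, then $\log M_K\sim\kappa\sigma\sqrt{2\log K}$.

(c) If $-\log\bar F(t)=t^{\theta+o(1)}$ with $0<\theta<1$, then $M_K=(\log K)^{\kappa/\theta+o(1)}$.

*Proof.* (a) For any $\alpha'>0$, the infimum of $x^\kappa(1+Kx^{-\alpha'})$ over $x\ge1$ is of order $K^{\min(1,\kappa/\alpha')}$, as one sees by splitting at $x=K^{1/\alpha'}$. Taking $\alpha'$ slightly above and below $\alpha$ gives the exponent.

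Next, $\delta>\delta_c$ means $\kappa<\alpha$, so the exponent is below one. If $\delta<\delta_c$, choose $\gamma\in(\alpha,\kappa)$. Then $\Phi_\gamma(K)\ge K\inf_{x\ge1}x^\gamma\bar F(x)\ge cK$.

For (b), use (5.1) with $\log y=(1\pm\zeta)\sigma\sqrt{2\log K}$. For (c), use it with $y=(\log K)^{(1\pm\zeta)/\theta}$. In both cases, the plus sign gives $K\bar F(y)\le1$ for large $K$, and the minus sign gives $K\bar F(y)\ge K^c\ge y^\kappa$. Let $\zeta\downarrow0$. ∎

**Example 6.1.** Take $10$ experts and $91$ non-experts who are right half of the time. Let their errors have tail index $\alpha=3$, so that the variance is finite. Then $\delta_c=(2^{30}-1)/10>10^8$. For every smaller increment, the crowd errs on a positive fraction of topics, barring the lucky start. This holds even if the non-experts are unbiased.

**Remark 6.1.** The threshold $\delta_c$ increases with $p$ and tends to infinity as $p\to1$. So if $\delta>\delta_c$, multiplying all non-experts' errors by a sufficiently small positive constant turns a vanishing frequency of mistakes into a positive one. More accurate non-experts are harder to exclude.

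The lower bound does not depend on the additive form of (3.1).

**Corollary 6.2.** Let Assumption 3.2 hold with $Z$ heavy, and let $R>1$. Consider any procedure that forms a consensus $\sum_iv_ib_i^k(0)$ with a probability vector $v$. Suppose that $v$ starts from a fixed vector giving the non-experts positive total weight, and that it changes only after mistakes, as a function of the history. Suppose also that, at each mistake,

1. the non-experts' total weight falls by a factor of at most $R$, and
2. every truthful agent ends up with weight at least some fixed positive constant.

Then the lower bounds of Theorem 6.1 hold almost surely, with $\kappa$ computed from this $R$.

*Proof.* Parts (a) and (b) of Lemma 4.2 hold for these vectors with the same proof, since $|v|=1$. Lemma 6.1 is uniform over all profiles, so again $\rho(v)\to R^{-\kappa}$. The proof of Proposition 5.1 uses the update rule only through (5.2) and the boundedness of $x_1$. Both follow from conditions 1 and 2, with $x_*$ the reciprocal of the constant in condition 2. ∎

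## 7 Light tails

**Definition 7.1.** We call $Z$ *light* if it is unbounded and there is a $\theta>0$ such that, for both signs and all large $t$,
$$\Pr[\pm Z\ge t+1]\le(\log t)^{-\theta}\,\Pr[\pm Z\ge t].$$

This asks for little more than faster-than-exponential decay. It covers Gaussian and Poisson laws, and Weibull laws with shape above one.

For such laws, a large sum implicates every non-expert, provided that their weights are comparable.

**Lemma 7.1.** Let $Z$ be light and $b\in(0,1]$. For all large $t$ and all $a\in[b,1]^m$,
$$\Pr[\mathcal C^c,\ S_a\ge t]\le C(\log t)^{-2}\,\Pr[S_a\ge t].$$

The proof is in the appendix. Let $Q(K)=\inf\{t\ge0:\bar F(t)\le1/K\}$.

**Theorem 7.1.** Let $Z$ be light and $\delta>0$. Almost surely on $\mathcal E$, there are only finitely many relapses, and
$$M_K=\frac{\log Q(K)}{\log R}+O(1),$$
where the implied constant is random.

*Proof.* Start from a state with $x\le x_*$. A non-expert $i$ of largest weight has $v_i\ge1/(mx_*)$. Consider the event that $|Z_i|>3\eta mx_*$ and all other agents are truthful. It has probability $p^{m-1}\bar F(3\eta mx_*)>0$ and forces a mistake, as in the proof of Lemma 4.2. So the next mistake is of this kind with at least that probability. After it, every non-expert has weight at least $b=1/(mx_*(1+\delta n))$, and the profile lies in $[b,1]^m$.

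After $r$ further clean mistakes, the profile is unchanged and $x\ge R^r$. Apply Lemma 4.2(b), and Lemma 7.1 for both $Z$ and $-Z$. For large $r$, the next mistake is a relapse with probability at most $C/r^2$. For every $r$, this probability is at most $1-\rho_0$. Hence, with probability bounded away from zero, all further mistakes are clean.

We have shown that each relapse is followed by at most one more with conditional probability at least $c$. The number of relapses therefore has a geometric tail. Consequently, $x_j=\Lambda R^j$ for all large $j$, with a random $\Lambda>0$.

The events $q_jG_j<j^{-2}$ and $q_jG_j>j^2$ each have probability at most $j^{-2}$, so they occur only finitely often. By Lemma 4.2(a), for large $N$,

$$
\frac{1}{mN^2\,\bar F(c_1\Lambda R^{N-1})}\le G_{N-1}\le K_N\le O(1)+\frac{N^3}{p^{m-1}\bar F(3\eta m\Lambda R^N)}.
$$

Iterating Definition 7.1 gives $\bar F(2t)\le e^{-t}\bar F(t)$ for large $t$. The powers of $N$ can thus be absorbed by halving or doubling the arguments of $\bar F$. This yields random $\Lambda_1,\Lambda_2>0$ with
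$$\frac1{\bar F(\Lambda_1R^N)}<K_N<\frac1{\bar F(\Lambda_2R^N)}\quad\text{for all large }N.$$
For $N=M_K$, we have $K_N\le K<K_{N+1}$. Hence $\Lambda_1R^N\le Q(K)\le\Lambda_2R^{N+1}$, and we take logarithms. ∎

**Example 7.1.** If $Z$ is Gaussian with any mean and with variance $\sigma^2>0$, then $Q(K)\sim\sigma\sqrt{2\log K}$. Hence
$$M_K=\frac{\log\log K}{2\log(1+\delta\ell)}+O(1).$$
The bias, the variance and the number of the non-experts affect only the bounded term, which may be large.

## 8 Exponential tails

In Sections 6 and 7, a larger increment always improved or preserved the rate. This fails for the exponential law, which lies between the two classes. Here the probability of a clean mistake depends on the profile even in the limit.

**Lemma 8.1.** Let $\Pr[Z>t]=e^{-\lambda t}$ for $t\ge0$. Uniformly over $a\in[0,1]^m$ with $\max_ia_i=1$,
$$\Pr[\mathcal C\mid S_a\ge t]\to\exp\Bigl(-\lambda\eta\sum_{i\le m}(1-a_i)\Bigr)\quad\text{as }t\to\infty.$$

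The proof is in the appendix. The crowd thus does best when it trusts all non-experts equally. At a relapse, however, one non-expert receives $\delta$ and another does not. A large $\delta$ therefore makes equal weights unreachable.

**Theorem 8.1.** Let $Z$ be exponential with rate $\lambda$, and put
$$a_*=\min\Bigl\{1,\frac1{\delta(\ell+1)}\Bigr\},\qquad\kappa_e=\frac{\lambda\eta(1-a_*)}{\log R}.$$
Then $M_K=(\log K)^{\kappa_e+o(1)}$ almost surely on $\mathcal E$. The exponent does not depend on $m$, and it vanishes if and only if $\delta\le1/(\ell+1)$.

*Proof.* Taking $y=(\log K)/\lambda$ and $y=(\log K)/(2\lambda)$ in (5.1) shows that $\Phi_\gamma(K)$ is of order $(\log K)^\gamma$. Since $Z\ge0$, only the first event in (4.2) can occur.

*Lower bound.* Every non-expert's weight lies in $I=[0,1/(\ell+1)]$. Indeed, her weight can grow only if she is truthful, and then it becomes at most $(v_i+\delta)/(1+\delta(\ell+1))$. This is at most $1/(\ell+1)$ whenever $v_i\in I$.

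At a relapse, some non-expert $i$ is truthful and some non-expert $h$ is not. The ratio of their new weights is
$$\frac{v_h}{v_i+\delta}\le\frac1{\delta(\ell+1)}.$$
Clean mistakes preserve the profile, so every state has $\min_ia_i\le a_*$. By Lemmas 4.2(b) and 8.1, $\limsup_{x(v)\to\infty}\rho(v)\le R^{-\kappa_e}$. If $\kappa_e>0$, Proposition 5.1 applies for every $\gamma\in(0,\kappa_e)$. If $\kappa_e=0$, the lower bound is trivial.

*Upper bound.* We steer the profile close to $(a_*,1,\dots,1)$ in a bounded number of mistakes. Start from a state with $x\le x_*$, and label the non-experts so that $v_2\ge1/(mx_*)$.

Consider clean mistakes, and mistakes at which agent $1$ is the only truthful non-expert. They act on $v_1$ by
$$f_0(y)=\frac yR\qquad\text{and}\qquad f_1(y)=\frac{y+\delta}{R+\delta},$$
respectively. Both divide $v_2,\dots,v_m$ by at least $R$. The maps $f_0$ and $f_1$ send $I$ into itself and shrink distances by a factor of at least $R$.

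Put $y_*=\min\{\delta,1/(\ell+1)\}=\delta a_*$. We claim that, for every $d$, the point $y_*$ lies in the image of $I$ under some composition of $d-1$ of these maps. If $\delta\ge1/(\ell+1)$, this holds because $y_*$ is the fixed point of $f_1$. If $\delta<1/(\ell+1)$, the intervals
$$f_0(I)=\Bigl[0,\frac1{(\ell+1)R}\Bigr]\qquad\text{and}\qquad f_1(I)=\Bigl[\frac\delta{R+\delta},\frac1{\ell+1}\Bigr]$$
cover $I$, and the claim follows by induction.

Prescribe the corresponding $d-1$ mistakes. After them, $|v_1-y_*|\le R^{1-d}$ and $v_2,\dots,v_m\le R^{1-d}$. Prescribe one more mistake, at which everyone except agent $1$ is truthful. The non-experts' weights are then proportional to $(v_1,v_2+\delta,\dots,v_m+\delta)$. As $d\to\infty$, the resulting profile tends to $(a_*,1,\dots,1)$, uniformly in the starting state.

For fixed large $d$, this sequence has probability bounded away from zero. To see this, note that at each step some non-expert $i$ who is required to be untruthful has weight at least a constant $b\in(0,1)$. In the first $d-1$ steps this is agent $2$, whose weight stays above $(1+\delta n)^{-d}/(mx_*)$. In the last step it is agent $1$, whose weight is at least $y_*/2$. As the non-experts' errors are non-negative, $Z_i\ge2\eta/b$ forces a mistake. Each step therefore has conditional probability at least $e^{-2\lambda\eta/b}\min(p,1-p)^{m-1}$.

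Given $\gamma_0>\kappa_e$, choose $d$ so large that the limit in Lemma 8.1 exceeds $R^{-(\kappa_e+\gamma_0)/2}$ for all profiles reached in this way. Along a subsequent run of clean mistakes, the profile stays fixed and $x$ grows geometrically. So all but a bounded number of the conditional probabilities exceed $R^{-\gamma_0}$, and the others are at least $\rho_0$. Proposition 5.2 gives $M_K\le C(\log K)^\gamma$ for every $\gamma>\gamma_0$ and all large $K$. Let $\gamma_0$ and $\gamma$ decrease to $\kappa_e$. ∎

## 9 Conclusion

A crowd that revises its trust only after failures learns from a selected sample of topics, and the tail of its members' errors decides what that sample reveals. With infallible experts and light-tailed non-experts, failures eventually expose all non-experts at once, and any increment makes mistakes extremely rare. With power-law errors, a failure typically exposes one non-expert and gives the others a fresh chance. Barring a lucky start, mistakes then grow polynomially for every increment. Making them sublinear requires an increment that is exponential in the number of non-experts.

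Some questions remain open. For heavy and exponential tails, we have determined the asymptotics of $\log M_K$ only on the scales stated. In particular, we do not decide whether $M_K/K\to0$ at $\delta=\delta_c$, and when $\kappa_e=0$ we do not find the exact order of $M_K$. Our three classes do not exhaust all unbounded laws, and for the remaining ones we have only the general results of Section 5. It would also be interesting to let agents use different increments, or to let the non-experts' errors be correlated.

## Appendix A: Proofs

### Heavy tails

*Proof of Lemma 6.1.* Fix $L>\eta$ and put $p_L=\Pr[|Z|\le L]\ge p$. For $t>2mL$, define

$$
B_i=\{Z_i>t,\ |Z_h|\le L\text{ for all }h\ne i\},\qquad D_i=B_i\cap\{a_iZ_i>t+mL\}.
$$

The events $B_i$ are disjoint, and $D_i\subseteq\{S_a\ge t\}$. We show that the $D_i$ account for almost all of $\{S_a\ge t\}$ when $L$ is large. All $o(\cdot)$ terms refer to $t\to\infty$ and are uniform in $a$.

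Both $\{S_a\ge t\}$ and $\bigcup_iB_i$ are contained in $\{\sum_iZ_i^+\ge t\}$. By (6.1),

$$
\Pr\Bigl[\{S_a\ge t\}\setminus\bigcup_iB_i\Bigr]\le\bigl(m(1-p_L^{m-1})+o(1)\bigr)\bar F_+(t). \tag{A.1}
$$

On $(B_i\setminus D_i)\cap\{S_a\ge t\}$, we have $t-mL<a_iZ_i\le t+mL$. We claim that

$$
\sup_{0\le z\le1}\Pr[t-mL<zZ\le t+mL]=o(\bar F_+(t)). \tag{A.2}
$$

Fix $z_0\in(0,1)$. For $z\ge z_0$, the probability is at most $\bar F_+(y-2mL/z_0)-\bar F_+(y)$, where $y=(t+mL)/z\ge t$. By (6.1), this is $o(\bar F_+(t))$ uniformly in $y\ge t$. For $z<z_0$, the probability is at most $\bar F_+(t/(2z_0))$. Iterating the decay condition in Definition 6.1 shows that $\limsup_t\bar F_+(t/(2z_0))/\bar F_+(t)$ tends to zero as $z_0\to0$. This proves (A.2).

Choosing $i$ with $a_i=1$, we also have
$$\Pr[S_a\ge t]\ge\Pr[D_i]\ge(p^{m-1}-o(1))\bar F_+(t).$$
Together with (A.1) and (A.2), this gives
$$\Pr\Bigl[\bigcup_iD_i\ \Big|\ S_a\ge t\Bigr]\ge1-mp^{1-m}(1-p_L^{m-1})-o(1).$$

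Given a non-null event $D_i$, agent $i$ is untruthful. The other $m-1$ errors are independent, each distributed as $Z$ conditioned on $|Z|\le L$. Hence $\Pr[\mathcal C\mid D_i]=(1-p/p_L)^{m-1}$. Let $t\to\infty$ and then $L\to\infty$. ∎

### Light tails

*Proof of Lemma 7.1.* If $Z$ is bounded above, both sides vanish for large $t$. Assume that it is not, and fix an integer $g\ge2/\theta$.

If $S_a\ge t$, then $Z_i\ge t/m$ for some $i$. For large $t$, this agent is untruthful. So $\mathcal C^c\cap\{S_a\ge t\}$ is covered by the $m(m-1)$ events
$$E_{ih}=\{Z_i\ge t/m,\ |Z_h|<\eta,\ S_a\ge t\},\qquad i\ne h.$$

Fix $i$ and $h$. Condition on $U=\sum_{j\ne i,h}a_jZ_j$, and put $z=\max\{t/m,\ (t-\eta-U)/a_i\}$. On $E_{ih}$, we have $Z_i\ge z$. Applying Definition 7.1 $g$ times gives, for large $t$,
$$\Pr[E_{ih}\mid U]\le\bigl(\log(t/m-g)\bigr)^{-2}\,\Pr[Z_i\ge z-g\mid U].$$

On the other hand, $Z_i\ge z-g$ and $Z_h\ge(\eta+g)/b$ together imply
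$$S_a\ge U+(t-\eta-U-g)+(\eta+g)=t.$$
By independence,
$$\Pr[Z_i\ge z-g\mid U]\le\frac{\Pr[S_a\ge t\mid U]}{\Pr[Z\ge(\eta+g)/b]},$$
and the denominator is a positive constant. Combine the two bounds, take expectations, and sum over $i$ and $h$. ∎

### Exponential tails

*Proof of Lemma 8.1.* Put $y=\eta\sum_ia_i\le m\eta$ and $\psi(t)=-\log\Pr[S_a\ge t]$. Since the exponential law is memoryless,
$$\Pr[\mathcal C,\ S_a\ge t]=e^{-m\lambda\eta}\,\Pr[S_a\ge t-y].$$
It therefore suffices to show that $\psi(t)-\psi(t-y)\to\lambda y$ uniformly in $a$.

Convolutions of log-concave densities are log-concave, and a log-concave density has a log-concave survival function [16]. Thus $\psi$ is convex on $[0,\infty)$, with $\psi(0)=0$. For an index $i$ with $a_i=1$, we have $Z_i\le S_a\le Z_1+\dots+Z_m$. Hence $\lambda t-o(t)\le\psi(t)\le\lambda t$, uniformly in $a$. By convexity,
$$\frac{\psi(t-y)}{t-y}\le\frac{\psi(t)-\psi(t-y)}{y}\le\lambda.$$
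The left-hand side tends to $\lambda$ uniformly in $a$. ∎
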